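# Backward Error Bounds for Primal-Dual Style Differentiation in Non-Smooth Bilevel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a linear operator $K$ in a strongly convex-concave saddle-point problem, with hypergradients computed inexactly by the piggyback method. The known a-posteriori error bound needs smooth lower-level functions and Lipschitz Hessians. We first remove both requirements and reduce the constants. We then show that, after a small correction of the lower-level iterate, the lower-level errors disappear from the bound. Up to the adjoint residual, the output is the exact hypergradient at an explicit nearby operator $K+E$, and no continuity of any Hessian is needed. For a single sample, the correction solves one scalar equation. We determine the worst-case error of the corrected method, and show that the uncorrected method can return the wrong sign at arbitrarily small tolerances.

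## 1 Introduction

Many image reconstruction methods return the minimizer of a variational problem
$$\min_x\ f(Kx)+g(x),\tag{P}$$
where $g$ measures the fit to the data and $f(K\,\cdot)$ is a convex regularizer. Bilevel learning selects $K$ by minimizing a loss $\mathcal L(K)=\ell(\hat x(K),\hat y(K))$ of the primal and dual solutions of (P). The piggyback method [1, 2] approximates the hypergradient $\nabla\mathcal L(K)$ by $z=yX^\top+Yx^\top$. Here $(x,y)$ approximately solves the lower-level problem and $(X,Y)$ approximately solves an adjoint problem.

Deciding when to stop these two solves requires a computable error bound. Ehrhardt and Roberts [3] gave one for smooth minimization problems, and it underlies the adaptive method of [4]. For the piggyback method, a-priori estimates were proved in [2] under Hölder continuous Hessians. The work closest to ours is by Bogensperger, Ehrhardt, Pock, Salehi and Wong [5]. For lower-level errors $\epsilon^x,\epsilon^y$ and adjoint errors $\delta^X,\delta^Y$, their Theorem 2 has the form
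$$\|z-\nabla\mathcal L(K)\|\le C_1\epsilon^x+C_2\epsilon^y+\|y\|\delta^X+\|x\|\delta^Y+\text{second-order terms}.\tag{1}$$
It assumes that $g,f^*$ are strongly convex and smooth and that $g^*,f$ have Lipschitz Hessians. The constants contain $L_{\nabla^2g^*}L_{\nabla g}^3$ and $L_{\nabla^2f}L_{\nabla f^*}^3$. These hypotheses exclude constraints, Huber-type activations and every $f$ with bounded gradient. The non-smooth case is left open in [5].

Non-smooth implicit differentiation is usually analyzed through conservative derivatives [6, 7], which can be larger than the Clarke subdifferential. Grazzi, Pontil and Salzo [8] bound the distance to such a derivative for definable, piecewise Lipschitz smooth contractions. Their constant involves a radius that depends on the unknown solution. More recently, Suonperä and Valkonen [9] used coderivatives to obtain a single-loop method, which converges under pseudo-smoothness and initialization conditions.

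We treat the error as a perturbation of $K$. An inexact solution is the exact solution for a nearby operator precisely when it satisfies a compatibility condition, which we call *balance*. The linear algebra behind this is classical in eigenvalue computation; see Kahan, Parlett and Jiang [10]. We show that balance can be enforced in the nonlinear problem (P). Hessians at two different points then never have to be compared.

Our results are the following.

- We prove an a-posteriori bound at the given $K$ for all strongly convex $g,f^*$. Under the hypotheses of [5], it gives (1) with reduced constants (Theorem 1).
- Our main result is that a balanced iterate at which the Hessians exist satisfies
$$\|z-\nabla\mathcal L(K+E)\|\le\|y\|\delta^X+\|x\|\delta^Y,$$
where $E$ is explicit and of the order of the lower-level residual (Theorem 2). Balancing needs no further products with $K$.
- We obtain a line search with exact loss values and, for semialgebraic problems, convergence to Clarke critical points from inexact solves (Theorems 3 and 4).
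- We show that the worst-case error at $K$ is the modulus of continuity of $\nabla\mathcal L$, up to a linear term, and that balancing cannot be omitted (Theorems 5 and 6).

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. For a matrix $x$, $x^+$ is the pseudoinverse and $\sigma(x)=\min_{\|e\|=1}\|xe\|$. The Clarke subdifferential of $\mathcal L$ is $\partial\mathcal L$. It contains the gradient wherever that exists, and it is the convex hull of limits of gradients taken outside any given null set [11, Proposition 2.2.2, Theorem 2.5.1]. The Clarke Jacobian of a Lipschitz gradient $\nabla\varphi$ is $\partial^2\varphi$. We say that $\nabla^2\varphi(s)$ exists if $\nabla\varphi$ is differentiable at $s$.

## 2 Hypergradients of Saddle-Point Problems

### 2.1 Problem Setting

We store $n$ training samples as columns, so $x\in\mathbb R^{N\times n}$, $y\in\mathbb R^{M\times n}$ and $K\in\mathbb R^{M\times N}$. The setting of (1) is $n=1$. The loss is $\mathcal L(K)=\ell(\hat w(K))$, where $\hat w=(\hat x,\hat y)$ solves
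$$\min_x\max_y\ \langle Kx,y\rangle+g(x)-f^*(y).\tag{S}$$
The following assumption holds throughout.

**Assumption 1.** The functions $g$ and $f^*$ are proper, lower semicontinuous and strongly convex, with constants $\mu_g$ and $\mu_{f^*}$. The loss $\ell$ is nonnegative and $C^1$.

**Remark 1.** Both $g$ and $f^*$ may be non-smooth and extended-valued. We normalize $\mu_g=\mu_{f^*}=1$ by passing to the variables $\sqrt{\mu_g}\,x$, $\sqrt{\mu_{f^*}}\,y$ and $K/\sqrt{\mu_g\mu_{f^*}}$.

For $w=(x,y)$ and $v=(p,q)$, set
$$G(w)=g(x)+f^*(y),\quad G^*(v)=g^*(p)+f(q),\quad J_Kw=(K^\top y,-Kx),\quad \kappa=\|K\|_2.$$
The map $\nabla G^*$ is $1$-Lipschitz, and $J_K$ is skew with $\|J_K\|_2=\kappa$.

An *approximate solution* is any $v$ together with $w=\nabla G^*(v)$. Equivalently, $p\in\partial g(x)$ and $q\in\partial f^*(y)$, so proximal steps produce such pairs. Its residual at $K$ is
$$r=(r^x,r^y)=v+J_Kw=(p+K^\top y,\ q-Kx).$$
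Since $\partial G+J_K$ is maximal and strongly monotone, exactly one approximate solution has $r=0$. We denote it by $\hat v=(\hat p,\hat q)$.

**Lemma 1.** *Every approximate solution satisfies*
$$\|w-\hat w\|\le\|r\|,\quad \|p-\hat p\|\le\|r^x\|+\kappa\|y-\hat y\|,\quad \|q-\hat q\|\le\|r^y\|+\kappa\|x-\hat x\|.$$
*The maps $\hat w$, $\hat v$ and $\mathcal L$ are locally Lipschitz in $K$.*

*Proof.* We have $v-\hat v=r-J_K(w-\hat w)$, which gives the last two inequalities. By skewness and strong convexity,
$$\langle r,w-\hat w\rangle=\langle v-\hat v,w-\hat w\rangle\ge\|w-\hat w\|^2,$$
which gives the first. The residual of $\hat v(K)$ at $K+H$ is $J_H\hat w(K)$. Hence $\|\hat w(K+H)-\hat w(K)\|\le\|H\|\|\hat w(K)\|$. The remaining claims follow from $\hat v=-J_K\hat w$ and $\ell\in C^1$. ∎

### 2.2 The Adjoint Problem

Let $\mathcal D$ be the set of self-adjoint operators $D=\operatorname{diag}(A,B)$ with $0\preceq D\preceq I$. It contains $\partial^2g^*(p)\times\partial^2f(q)$ for all $p,q$. With $c(w)=(\nabla_x\ell(w),-\nabla_y\ell(w))$, the adjoint system for $W=(X,Y)$ and $V=(P,Q)$ is
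$$W=DV,\qquad V+J_KW+c(w)=0.\tag{AS}$$
For $A=\nabla^2g(x)^{-1}$ and $B=\nabla^2f^*(y)^{-1}$, this is the optimality system of the adjoint saddle-point problem in [5]. The form (AS) also allows singular $A$ and $B$. We write $z(w,W)=yX^\top+Yx^\top$.

**Lemma 2.** *Let $D\in\mathcal D$ and $\theta=\min\{\kappa,1/2\}$. Then $T=(I+DJ_K)^{-1}$ exists. Set $S=S(D,K)=TD$.*

1. *We have $\|S\|_2\le1$. For the blocks with $i\ne j$, we have $\|S_{ij}\|_2\le\theta$, $\|T_{ij}\|_2\le\kappa$ and $\|T_{ii}\|_2\le1+\theta\kappa$. Moreover, $\|T_{11}\|_2\le\|A^{-1}\|_2^{1/2}$ and $\|T_{22}\|_2\le\|B^{-1}\|_2^{1/2}$ when the respective inverse exists.*
2. *The solution of (AS) has $W=-Sc(w)$, and $\langle\nabla\ell(w),-SJ_Hw\rangle=\langle z(w,W),H\rangle$ for all $H$.*

*Proof.* The operator $\tilde J=D^{1/2}J_KD^{1/2}$ is skew, so $\|(I+\tilde J)^{-1}\|_2\le1$. Since $\det(I+DJ_K)=\det(I+\tilde J)$, the inverse $T$ exists, and
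$$TD^{1/2}=D^{1/2}(I+\tilde J)^{-1},\qquad S=D^{1/2}(I+\tilde J)^{-1}D^{1/2},\qquad T=I-SJ_K.\tag{2}$$
Thus $\|S\|_2\le1$. With $C=B^{1/2}KA^{1/2}$,
$$(I+\tilde J)^{-1}=\begin{pmatrix}(I+C^*C)^{-1}&-C^*(I+CC^*)^{-1}\\ C(I+C^*C)^{-1}&(I+CC^*)^{-1}\end{pmatrix}.$$
The off-diagonal blocks have norm at most $\max_{0\le s\le\kappa}s/(1+s^2)\le\theta$, which bounds $S_{ij}$. The last identity in (2) now gives the bounds $\kappa$ and $1+\theta\kappa$. The first identity gives $T_{11}A^{1/2}=A^{1/2}(I+C^*C)^{-1}$, and similarly for $T_{22}$. This proves part 1.

Eliminating $V$ from (AS) gives $W=-Sc(w)$. Let $\Sigma=\operatorname{diag}(I,-I)$. Then $c=\Sigma\nabla\ell$, and $S^*=\Sigma S\Sigma$ by (2). Hence
$$\langle\nabla\ell(w),-SJ_Hw\rangle=\langle\Sigma W,J_Hw\rangle=\langle X,H^\top y\rangle+\langle Y,Hx\rangle=\langle z(w,W),H\rangle.\qquad∎$$

The next inclusion is of the kind studied in [6]. We include a proof under Assumption 1 alone.

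**Lemma 3.** *For every $K$,*
$$\partial\mathcal L(K)\subset\operatorname{conv}\big\{z\big(\hat w,-S(\hat D,K)c(\hat w)\big):\ \hat D\in\partial^2g^*(\hat p)\times\partial^2f(\hat q)\big\}.$$

*Proof.* Fix $H$, and let $K_j\to K$, $s_j\downarrow0$ and $K_j'=K_j+s_jH$. Let $\Delta w,\Delta v$ be the increments of $\hat w,\hat v$ from $K_j$ to $K_j'$. By the mean value theorem [11, Proposition 2.6.5], $\Delta w=D_j\Delta v$, where each block of $D_j\in\mathcal D$ is a convex combination of generalized Hessians along the corresponding segment. Also $\Delta v=-J_{K_j'}\Delta w-s_jJ_H\hat w(K_j)$. Therefore
$$\Delta w/s_j=-S(D_j,K_j')J_H\hat w(K_j).$$
Clarke Jacobians are upper semicontinuous with compact convex values, so all cluster points of $D_j$ lie in $\partial^2g^*(\hat p)\times\partial^2f(\hat q)$. By Lemma 2(2), the Clarke directional derivative $\mathcal L^\circ(K;H)$ is at most the support function of the stated compact convex set. The inclusion follows. ∎

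## 3 Error Control and Adaptive Learning

### 3.1 A-Posteriori Analysis at the Given Operator

Set
$$\gamma_g=\min\{1+\theta\kappa,\ L_{\nabla g}^{1/2}\},\qquad\gamma_f=\min\{1+\theta\kappa,\ L_{\nabla f^*}^{1/2}\},$$
where the smoothness constant of a non-smooth function is $+\infty$.

**Theorem 1.** *Let $\ell(x,y)=\ell_1(x)+\ell_2(y)$ with $L_i$-Lipschitz gradients $\nabla\ell_i$. Let $\epsilon^x,\epsilon^y,\epsilon^p,\epsilon^q$ bound the errors in $x,y,p,q$ of an approximate solution, for instance as in Lemma 1. For arbitrary $V$ and $W$, put $(R^X,R^Y)=V+J_KW+c(w)$ and*
$$\begin{aligned}
\omega^X&=\sup\{\|X-AP\|:\ A\in\partial^2g^*(p'),\ \|p'-p\|\le\epsilon^p\},\\
\omega^Y&=\sup\{\|Y-BQ\|:\ B\in\partial^2f(q'),\ \|q'-q\|\le\epsilon^q\},\\
\Delta^X&=\|R^X\|+L_1\epsilon^x+\theta(\|R^Y\|+L_2\epsilon^y)+\gamma_g\omega^X+\kappa\omega^Y,\\
\Delta^Y&=\|R^Y\|+L_2\epsilon^y+\theta(\|R^X\|+L_1\epsilon^x)+\gamma_f\omega^Y+\kappa\omega^X.
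\end{aligned}$$
*Then every $\xi\in\partial\mathcal L(K)$ satisfies*
$$\|z(w,W)-\xi\|\le(\|y\|+\epsilon^y)\Delta^X+(\|x\|+\epsilon^x)\Delta^Y+\|X\|\epsilon^y+\|Y\|\epsilon^x.\tag{3}$$

*Proof.* By Lemma 3 and convexity of the norm, we may take $\xi=z(\hat w,\hat W)$ with $\hat W=-S(\hat D,K)c(\hat w)$. Let $R=(R^X,R^Y)$ and $d=W-\hat DV$. The two blocks of $d$ have norms at most $\omega^X$ and $\omega^Y$. We have
$$W=\hat D\big(R-J_KW-c(w)\big)+d,\qquad \hat W=\hat D\big(-J_K\hat W-c(\hat w)\big).$$
Subtracting gives
$$W-\hat W=S\big(R+c(\hat w)-c(w)\big)+Td.$$
If $g$ is smooth, then $g^*$ is $L_{\nabla g}^{-1}$-strongly convex, so $\|\hat A^{-1}\|_2\le L_{\nabla g}$. The same holds for $f^*$ and $\hat B$. Lemma 2(1) therefore gives $\|X-\hat X\|\le\Delta^X$ and $\|Y-\hat Y\|\le\Delta^Y$. Now (3) follows from
$$yX^\top-\hat y\hat X^\top=(y-\hat y)X^\top+\hat y(X-\hat X)^\top$$
and the analogous identity for $Yx^\top$. ∎

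**Remark 2.** Assume the hypotheses of [5, Theorem 2]. To estimate the error of a given $X$, apply the proof with
$$P=\nabla^2g(x)X,\quad Q=KX+\nabla\ell_2(y),\quad Y=\nabla^2f(q)Q,\quad \epsilon^p=L_{\nabla g}\epsilon^x,\quad \epsilon^q=L_{\nabla f^*}\epsilon^y.$$
Then $R^Y=0$, and $\|R^X\|$ is the residual that [5] bounds by $\delta^X$. We obtain
$$\|X-\hat X\|\le\delta^X+\big(\gamma_gL_{\nabla^2g^*}L_{\nabla g}^2\|X\|+L_1\big)\epsilon^x+\big(\kappa L_{\nabla^2f}L_{\nabla f^*}\|Q\|+\theta L_2\big)\epsilon^y.$$
The estimate in [5] has the larger quantities $L_{\nabla g}$, $\kappa\|X\|+\|\nabla\ell_2(y)\|$ and $\kappa$ in place of $\gamma_g$, $\|Q\|$ and $\theta$. The estimate for $Y$ is symmetric. The last step of the proof then gives (1), with a mixed term $\epsilon^x\epsilon^y$ among the second-order terms.

**Remark 3.** Suppose $f$ is a sum of piecewise quadratic functions of single entries, as in the Fields of Experts model of [5], and $Y=\nabla^2f(q)Q$. Then $(\omega^Y)^2\le\sum_jQ_j^2$, summed over the entries $q_j$ within $\epsilon^q$ of a breakpoint.

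### 3.2 Balanced Piggyback Algorithm and Backward Error Analysis

The terms $\omega^X,\omega^Y$ need not vanish with the tolerances. We now eliminate them, together with all other lower-level error terms.

**Definition 1.** The *imbalance* of an approximate solution is
$$\beta(v)=y^\top q+p^\top x=y^\top r^y+(r^x)^\top x\in\mathbb R^{n\times n}.$$
We call $v$ *balanced* if $\beta(v)=0$ and $x,y$ have full column rank. We call it *regular* if $\nabla^2g^*(p)$ and $\nabla^2f(q)$ exist.

The imbalance does not depend on $K$. For $n=1$, balance means that $x\ne0$, $y\ne0$ and $\langle r,w\rangle=0$. The next lemma adapts the two-sided residual construction of [10].

**Lemma 4.** *Let $x,y$ have full column rank, and define*
$$E=r^yx^+-(y^+)^\top(r^x)^\top(I-xx^+).\tag{4}$$
*Then $E$ has rank at most $2n$, the residual of $v$ at $K+E$ is $\big((\beta x^+)^\top,0\big)$, and*
$$\|E\|^2\le\frac{\|r^y\|^2}{\sigma(x)^2}+\frac{\|r^x\|^2}{\sigma(y)^2}.\tag{5}$$
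*There is an operator $K'$ with $v=\hat v(K')$ if and only if $\beta(v)=0$. In that case these operators form the set $K+E+\mathcal N(w)$, where $\mathcal N(w)=\{H:Hx=0,\ H^\top y=0\}$, and $E\perp\mathcal N(w)$.*

*Proof.* Multiplication gives $Ex=r^y$ and $y^\top E=\beta x^+-(r^x)^\top$, which determines the residual at $K+E$. The two terms in (4) have rank at most $n$ and are orthogonal, which gives (5).

A zero residual at any operator forces $\beta=0$. Conversely, if $\beta=0$, the residual at $K+E+H$ is $J_Hw$. It vanishes exactly when $H\in\mathcal N(w)$. For such $H$ we have $H(x^+)^\top=0$ and $y^+H=0$, so $\langle E,H\rangle=0$. ∎

In particular, for balanced $v$, the operator $K+E$ is the nearest one for which $v$ is exact.

**Theorem 2.** *Let $v$ be balanced and regular, let $D=\nabla^2G^*(v)$, and let $E$ be given by (4). Denote by $(\bar X,\bar Y)$ the solution of (AS) with operator $K+E$. For arbitrary $V$, set $W=DV$ and $R=V+J_{K+E}W+c(w)$.*

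*Then $\mathcal L(K+E)=\ell(w)$, the loss $\mathcal L$ is differentiable at $K+E$, and*
$$\|z(w,W)-\nabla\mathcal L(K+E)\|\le\|y\|\|X-\bar X\|+\|x\|\|Y-\bar Y\|\le\|w\|\|R\|.\tag{6}$$
*If $\nabla\mathcal L$ is $L_{\nabla\mathcal L}$-Lipschitz on a set containing $K$ and $K+E$, then also*
$$\|z(w,W)-\nabla\mathcal L(K)\|\le L_{\nabla\mathcal L}\|E\|+\|w\|\|R\|.\tag{7}$$

*Proof.* Put $K'=K+E$. By Lemma 4, $v=\hat v(K')$ and $w=\hat w(K')$, so $\mathcal L(K')=\ell(w)$.

Let $\Delta w,\Delta v$ be the increments of $\hat w,\hat v$ from $K'$ to $K'+H$. Both are $O(\|H\|)$ by Lemma 1. Regularity and the optimality condition give
$$\Delta w=D\Delta v+o(\|H\|),\qquad\Delta v=-J_{K'}\Delta w-J_Hw+O(\|H\|^2).$$
With $S=S(D,K')$, it follows that $\Delta w=-SJ_Hw+o(\|H\|)$. By Lemma 2(2), $\mathcal L$ is differentiable at $K'$ with gradient $z(w,\bar W)$, where $\bar W=(\bar X,\bar Y)=-Sc(w)$. This proves the first inequality in (6).

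Next, $(I+DJ_{K'})W=D(R-c(w))$, so $W-\bar W=SR$. The second inequality follows from $\|S\|_2\le1$ and Cauchy–Schwarz. The triangle inequality gives (7). ∎

To use Theorem 2, we must produce balanced points with small residual. Fix $k\ge\max\{1,\kappa\}$. For $u=(u^x,u^y)$, define an approximate solution by one forward-backward step:
$$w_u=\operatorname{prox}_{G/k}(u-J_Ku/k),\qquad v_u=k(u-w_u)-J_Ku.$$
Its residual is $r_u=(kI-J_K)(u-w_u)$, the quantity used in Tseng's splitting method [12]. It vanishes exactly at $u=\hat w$. For $\Lambda\in\mathbb R^{n\times n}$, set
$$h_\Lambda=(u^x\Lambda^\top,\ u^y\Lambda),\qquad b(\Lambda)=\beta(v_{u+h_\Lambda}).$$

**Lemma 5.** *Let $\rho=\|r_u\|$ and $\sigma=\min\{\sigma(u^x),\sigma(u^y)\}$ satisfy*
$$0<\rho<\sigma/(200k).\tag{8}$$
*On $\mathcal C=\{\Lambda:\|h_\Lambda\|\le4\rho\}$, the map $b$ is Lipschitz and $\sigma^2/3$-strongly monotone. It has a unique zero $\Lambda(u)$ in $\mathcal C$, and this zero is interior. The corresponding approximate solution is balanced, and*
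$$\|E\|\le5\sqrt k\,\rho/\sigma.\tag{9}$$

*Proof.* Let $\Delta w,\Delta v,\Delta r$ be the increments caused by an arbitrary increment $h$ of the argument of $w_u,v_u,r_u$. Put $e=h-\Delta w$. Then $\Delta v=ke-J_Kh$ and $\Delta r=ke-J_Ke$. By skewness and strong convexity,
$$\langle\Delta r,h\rangle=\langle\Delta v,\Delta w\rangle+k\|e\|^2\ge\|\Delta w\|^2+k\|e\|^2\ge\tfrac12\|h\|^2.\tag{10}$$
Consequently,
$$\|\Delta r\|^2\le2k^2\|e\|^2\le2k\langle\Delta r,h\rangle,\qquad\|\Delta r\|\le2k\|h\|.\tag{11}$$
Nonexpansiveness of the proximal map gives $\|\Delta w\|\le\sqrt2\|h\|$. Also $\|u-w_u\|\le\rho$. Write $w_\Lambda,r_\Lambda$ for the values at $u+h_\Lambda$. On $\mathcal C$ we then have
$$\|r_\Lambda\|\le9k\rho,\qquad\|w_\Lambda-u\|\le7\rho.$$

Consider the bilinear map $\mathcal B(w,r)=y^\top r^y+(r^x)^\top x$. It satisfies $\|\mathcal B(w,r)\|\le\|w\|\|r\|$ and $\langle\mathcal B(u,r),\Lambda\rangle=\langle r,h_\Lambda\rangle$. Split
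$$b(\Lambda)=\mathcal B(u,r_\Lambda)+m(\Lambda),\qquad m(\Lambda)=\mathcal B(w_\Lambda-u,r_\Lambda).$$
For $\Lambda,\Lambda'\in\mathcal C$ and $h=h_{\Lambda-\Lambda'}$,
$$\|m(\Lambda)-m(\Lambda')\|\le(9\sqrt2+14)k\rho\|h\|\le27k\rho\|h\|.$$
Thus $b$ is Lipschitz. Since $\|h\|\ge\sigma\|\Lambda-\Lambda'\|$, (8) and (10) give
$$\langle b(\Lambda)-b(\Lambda'),\Lambda-\Lambda'\rangle\ge\big(\tfrac12-27k\rho/\sigma\big)\|h\|^2\ge\tfrac13\|h\|^2.$$
This is the claimed strong monotonicity. On the boundary of $\mathcal C$, where $\|h_\Lambda\|=4\rho$,
$$\langle b(\Lambda),\Lambda\rangle\ge\tfrac13\|h_\Lambda\|^2-(\rho+\rho^2/\sigma)\|h_\Lambda\|>0.$$
The linear homotopy from $b$ to the identity therefore has no boundary zero. By the Brouwer degree, $b$ has an interior zero, which is unique by strong monotonicity.

At this zero,
$$\langle r_\Lambda,h_\Lambda\rangle=-\langle m(\Lambda),\Lambda\rangle\le63k\rho^2\cdot4\rho/\sigma\le2\rho^2.$$
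Hence $\langle r_\Lambda-r_u,h_\Lambda\rangle\le6\rho^2$, and (11) yields $\|r_\Lambda\|\le(1+\sqrt{12k})\rho\le4.5\sqrt k\,\rho$. Both components of $w_\Lambda$ have smallest singular value at least $\sigma-7\rho\ge0.9\sigma$. They therefore have full column rank, and (9) follows from (5). ∎

**Remark 4.** Once $Ku^x$ and $K^\top u^y$ are stored, evaluating $b$ requires one proximal map and no product with $K$. For $n=1$, balancing is a rescaling $u\mapsto(1+\Lambda)u$, which can be found by bisection. For general $n$, the iteration $\Lambda\leftarrow\operatorname{proj}_{\mathcal C}(\Lambda-\eta b(\Lambda))$ is a contraction for small $\eta>0$.

If this iteration is stopped early, Lemma 4 shows that $w$ is exact for the operator $K+E$ and the data term $g-\langle a,\cdot\rangle$, where $a=(\beta x^+)^\top$. At a regular point, (6) then holds for that problem, and $\|a\|\le\|\beta\|/\sigma(x)$.

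**Remark 5.** For $n=1$ and a quadratic data term $g(x)=\frac12\|x-2x_c\|_\Gamma^2$, exact balancing has a closed form for every $f$. Here $\langle p,x\rangle=\|x-x_c\|_\Gamma^2-\|x_c\|_\Gamma^2$. So we keep $q$ and replace $x$ by
$$x_c+\frac{\big(\|x_c\|_\Gamma^2-\langle q,y\rangle\big)^{1/2}}{\|x-x_c\|_\Gamma}\,(x-x_c).$$
If $\hat x\ne x_c$, this map is Lipschitz near the solution and fixes it. It therefore increases small residuals by at most a constant factor.

Balanced points are automatically regular if $g^*$ and $f$ are twice differentiable. Otherwise Rademacher's theorem does not suffice, because balanced points lie on a lower-dimensional set. We use the following condition.

**Assumption 2.** The functions $g^*$ and $f$ are sums of functions of single columns. Each summand $\varphi$ satisfies $\nabla\varphi(s)+\nabla^2\varphi(s)s\ne0$ for almost every $s$ with $\nabla\varphi(s)\ne0$.

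**Remark 6.** The vector in Assumption 2 is the gradient of $\psi(s)=\langle s,\nabla\varphi(s)\rangle$. Where it vanishes and $\nabla\varphi(s)\ne0$, we have $\psi(s)=-\langle\nabla^2\varphi(s)s,s\rangle<0$. So the condition holds for every $\varphi$ minimized at $0$, however irregular its Hessian.

It also holds for every semialgebraic $\varphi$. Otherwise it would fail on an open ball, where $\psi$ would equal a constant $c_0<0$. Then $\varphi(ts)=\varphi(s)+c_0\log t$ for $t$ near $1$, which is not semialgebraic.

**Lemma 6.** *Let Assumption 2 hold.*

1. *For almost every $K$ such that $\hat x(K),\hat y(K)$ have full column rank, $\hat v(K)$ is regular.*
2. *For every $K$ and almost every $u$ satisfying (8), the balanced point of Lemma 5 is regular.*

*Proof.* We use a consequence of the coarea formula [13, Section 3.4]. If $F$ is locally Lipschitz and $\mathcal Z$ is a null set, then $F'$ fails to be surjective at almost every point of $F^{-1}(\mathcal Z)$.

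*Part 1.* The columns decouple, so we may take $n=1$ and $\hat x,\hat y\ne0$. Let $\mathcal Z_g$ be the null set where $\nabla^2g^*$ does not exist or the condition in Assumption 2 fails. Define $\mathcal Z_f$ likewise. After discarding a null set of operators, we may assume that:

- $\hat v$ and $\hat w$ are differentiable at $K$;
- $\hat p'$ is not surjective if $\hat p\in\mathcal Z_g$;
- $\hat q'$ is not surjective if $\hat q\in\mathcal Z_f$.

If $\hat v'H=0$, then $\hat w'H=0$ because $\nabla G^*$ is Lipschitz. Differentiating $\hat v+J_K\hat w=0$ then gives $H\in\mathcal N(\hat w)$. This space has dimension $(M-1)(N-1)$, so $\hat v'$ has rank at least $M+N-1$.

Suppose $\hat p\in\mathcal Z_g$. Then the range of $\hat v'$ is a hyperplane $(\nu,0)^\perp$, which contains $\{0\}\times\mathbb R^M$. Thus $\hat q'$ is surjective and $\hat q\notin\mathcal Z_f$. Since $\hat y\neq0$, the function $\psi(q)=\langle q,\nabla f(q)\rangle$ has a nonzero gradient at $\hat q$.

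Choose $H$ with $\hat p'H=0$ and $\hat q'H=\nabla\psi(\hat q)$. Then also $\hat x'H=0$. Differentiating the identity $\langle\hat p,\hat x\rangle+\psi(\hat q)=0$ along $H$ gives $\|\nabla\psi(\hat q)\|^2=0$, a contradiction. The case $\hat q\in\mathcal Z_f$ is symmetric.

*Part 2.* Condition (8) defines an open set. Write $b_u,\mathcal C_u,\sigma_u$ to show the dependence on $u$. For $u$ near $u_0$ we have $\Lambda(u_0)\in\mathcal C_u$, so strong monotonicity gives
$$\|\Lambda(u)-\Lambda(u_0)\|\le3\sigma_u^{-2}\|b_u(\Lambda(u_0))-b_{u_0}(\Lambda(u_0))\|\le C\|u-u_0\|.$$
The constant is locally uniform in $u_0$, so $\Lambda(\cdot)$ is locally Lipschitz. Put
$$\Pi(u)=\big(u^x(I+\Lambda(u)^\top),\ u^y(I+\Lambda(u))\big).$$
Since $\|\Lambda(u)\|<1$, wherever $\Lambda$ is differentiable $\Pi'$ is an invertible map plus a map of rank at most $n^2$. Hence $\dim\ker\Pi'\le n^2$.

With $x,y,E$ computed from $v_{\Pi(u)}$, define for $Z\in\mathbb R^{M\times N}$
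$$F(u,Z)=K+E+(I-yy^+)Z(I-xx^+).$$
This is a locally Lipschitz function of $(\Pi(u),Z)$. By Lemma 4, $\hat v(F)=v_{\Pi(u)}$, and therefore
$$(kI-J_K)\Pi(u)=k\hat w(F)+\hat v(F).$$
So $\Pi(u)$ is in turn a locally Lipschitz function of $F(u,Z)$.

Consider a point where $F$ and $\Lambda$ are differentiable, and let $F'(h,H)=0$. The two Lipschitz dependences give first $\Pi'h=0$ and then $F'(h,0)=0$. Hence $(I-yy^+)H(I-xx^+)=0$. It follows that
$$\dim\ker F'\le n^2+MN-(M-n)(N-n)=n(M+N).$$
The domain of $F$ has dimension $n(M+N)+MN$, so $F'$ is surjective almost everywhere. The preimage of the exceptional set in part 1 is therefore null. It contains $\{u\}\times\mathbb R^{M\times N}$ whenever $v_{\Pi(u)}$ is not regular, and Fubini's theorem completes the proof. ∎

These lemmas justify the following procedure.

> **Algorithm 1: Balanced Piggyback.** Input: $K$ and tolerances $\epsilon,\delta>0$.
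>
> 1. Run any convergent solver for (S). Form candidates $u$ by adding to its iterates independent random terms that have densities and tend to zero. Stop when (8) holds and $5\sqrt k\,\rho/\sigma\le\epsilon$.
> 2. Solve $b(\Lambda)=0$. Compute the balanced $v,w$ and the matrix $E$ in (4).
> 3. With $D=\nabla^2G^*(v)$ and operator $K+E$, solve (AS) until $\|w\|\|R\|\le\delta$.
> 4. Return $K+E$, $\ell(w)$ and $z=z(w,W)$.

Suppose that Assumption 2 holds and that $\hat x(K),\hat y(K)$ have full column rank. Then the algorithm is well defined with probability one, and its output satisfies
$$\|E\|\le\epsilon,\qquad\mathcal L(K+E)=\ell(w),\qquad\|z-\nabla\mathcal L(K+E)\|\le\delta.\tag{12}$$

### 3.3 Upper-Level Descent

In this subsection we impose Assumption 2, and the rank condition at every operator where Algorithm 1 is called. All statements hold with probability one.

Moving to $K+E$ makes the loss value exact, so an ordinary Armijo test applies. Fix $\bar\alpha>0$, and let $K_0$ be an operator returned by Algorithm 1. Given $K_t$ and its exact solution $w_t$, proceed as follows.

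1. Solve (AS) until $\|w_t\|\|R\|\le\|z_t\|/4$.
2. For $\alpha=\bar\alpha,\bar\alpha/2,\dots$, run steps 1–2 of Algorithm 1 at $K_t-\alpha z_t$ with $\epsilon=\alpha\|z_t\|/5$.
3. As soon as $\ell(w)\le\ell(w_t)-\alpha\|z_t\|^2/4$, accept $K_{t+1}=K_t-\alpha z_t+E$ and $w_{t+1}=w$.

**Theorem 3.** *If $\nabla\mathcal L(K_t)\ne0$, iteration $t$ terminates and decreases $\mathcal L$. If $\nabla\mathcal L$ is $L_{\nabla\mathcal L}$-Lipschitz on a convex set containing $K_0$ and all trial operators, then*
$$\sum_t\|\nabla\mathcal L(K_t)\|^2\le\tfrac{25}4\max\{\bar\alpha^{-1},6L_{\nabla\mathcal L}\}\,\mathcal L(K_0).$$

*Proof.* By Theorem 2, $\mathcal L$ is differentiable at $K_t$, and $z_t\to\nabla\mathcal L(K_t)$ as $R\to0$. So the adjoint solve stops, with $\|z_t-\nabla\mathcal L(K_t)\|\le\|z_t\|/4$. The step $H=-\alpha z_t+E$ satisfies $\|H\|\le\frac65\alpha\|z_t\|$ and
$$\langle\nabla\mathcal L(K_t),H\rangle\le\big(-\tfrac34+\tfrac54\cdot\tfrac15\big)\alpha\|z_t\|^2=-\tfrac12\alpha\|z_t\|^2.$$
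By differentiability, all sufficiently small $\alpha$ are accepted.

In the Lipschitz case, the Taylor remainder is at most $\frac{18}{25}L_{\nabla\mathcal L}\alpha^2\|z_t\|^2$, so every $\alpha\le1/(3L_{\nabla\mathcal L})$ is accepted. The accepted step-size is thus at least $\min\{\bar\alpha,1/(6L_{\nabla\mathcal L})\}$. Summing the decreases and using $\|\nabla\mathcal L(K_t)\|\le\frac54\|z_t\|$ gives the result. ∎

The method never uses the value of $L_{\nabla\mathcal L}$. Its lower-level tolerance is of order $\|z_t\|$, whereas the sufficient tolerance in [4, Lemma 3.8] is of order $\|z_t\|^2$ when $\nabla\ell$ stays away from zero.

For non-smooth $\mathcal L$, we use diminishing step-sizes.

**Theorem 4.** *Let $f,g,\ell$ be semialgebraic. Let $K_{t+1}=K_t-\alpha_tz_t$, where $z_t$ comes from Algorithm 1 at $K_t$ with any tolerances $\epsilon_t,\delta_t\to0$. Suppose that $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. If $(K_t)$ is bounded, then $\mathcal L(K_t)$ converges and every cluster point $\bar K$ satisfies $0\in\partial\mathcal L(\bar K)$.*

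*Proof.* The function $\mathcal L$ is semialgebraic, locally Lipschitz and bounded below. For such functions, step-sizes and bounded iterates, [14, Theorem 3.2 and Section 5] gives the conclusion under two further conditions. The sequence $(z_t)$ must be bounded. Also, whenever $K_{t_j}\to\bar K$, the distance from the averages of $(z_{t_j})$ to $\partial\mathcal L(\bar K)$ must tend to zero.

By (12), $z_t$ lies within $\delta_t$ of $\partial\mathcal L(K_t+E_t)$, and $E_t\to0$. Both conditions follow because $\partial\mathcal L$ is locally bounded, upper semicontinuous and convex-valued. ∎

## 4 Sharpness

### 4.1 The Worst-Case Error at the Given Operator

Fix $K$ and a matrix $\xi$, for example $\xi=\nabla\mathcal L(K)$. Define
$$\Omega(s)=\operatorname*{ess\,sup}_{\|K'-K\|<s}\|\nabla\mathcal L(K')-\xi\|.$$
Let $\mathcal E(s)$ be the supremum of $\|z-\xi\|$ over all balanced regular points with $\|E\|<s$, where the adjoint system in Theorem 2 is solved exactly.

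**Theorem 5.** *Let Assumption 2 hold, and let $\hat x(K),\hat y(K)$ have full column rank. For all sufficiently small $s>0$,*
$$\Omega(s)-\big(1+\|\hat w\|\|\nabla\ell(\hat w)\|\big)s\ \le\ \mathcal E(s)\ \le\ \Omega(s).$$
*In particular, $\mathcal E(s)\to0$ if and only if $\partial\mathcal L(K)=\{\xi\}$. For $0<\lambda\le1$, $\mathcal E(s)=O(s^\lambda)$ if and only if $\Omega(s)=O(s^\lambda)$.*

*Proof.* By Theorem 2, $z=\nabla\mathcal L(K+E)\in\partial\mathcal L(K+E)$. The description of $\partial\mathcal L$ in Section 1.1 gives the upper bound.

For small $s$ and almost every $K'$ with $\|K'-K\|<s$, the point $v=\hat v(K')$ is balanced and regular, by Lemmas 4 and 6. Lemma 4 also gives $K'=K+E+H$ with $E\perp H$, so $\|E\|,\|H\|<s$.

Let $W$ solve (AS) at $K+E$. Then $\|W\|\le\|\nabla\ell(w)\|$ by Lemma 2, and its adjoint residual at $K'$ is $J_HW$. Applying Theorem 2 at $K'$, where $v$ has zero residual, gives
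$$\|z-\nabla\mathcal L(K')\|\le s\|w\|\|\nabla\ell(w)\|.$$
The lower bound follows by continuity of $\hat w$ and $\nabla\ell$. Finally, $\Omega(s)\to\max_{\xi'\in\partial\mathcal L(K)}\|\xi'-\xi\|$ as $s\to0$. ∎

### 4.2 Failure without Balancing

Without balancing, regularity of $\mathcal L$ alone gives no bound of the form (6) or (7).

**Theorem 6.** *There is a problem with $M=N=n=1$ and smooth, strongly convex $g,f^*$ for which $\mathcal L(K)=2+K/8$ on an open interval, and the following holds at every $K$ in that interval.*

*There are regular approximate solutions with arbitrarily small residual for which the exact solution of (AS), with $D=\nabla^2G^*(v)$, gives $z\le-1/16$. In contrast, Theorem 2 with $R=0$ gives $z=1/8$ at every balanced regular point with sufficiently small residual.*

*Proof.* Choose a measurable set $\mathcal S\subset\mathbb R$ such that both $\mathcal S$ and its complement meet every interval in positive measure [15]. Let $\chi=1/8$ on $\mathcal S$ and $\chi=3/8$ elsewhere. For $|t|\le t_0\le1/2$, define
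$$x(t)=1-\int_0^t\chi,\qquad y(t)=2+\frac t8-x(t),\qquad p(t)=-ty(t),\qquad q(t)=tx(t).$$
Almost everywhere, $|p'+1|\le t_0$ and $|q'-1|\le t_0$, so $p$ and $q$ are bi-Lipschitz. Define
$$(g^*)'(p(t))=x(t),\qquad f'(q(t))=y(t),$$
and extend both derivatives continuously to $\mathbb R$ with slope $1/2$. All their slopes lie in $[1/12,1]$. Hence $g$ and $f^*$ are $1$-strongly convex and $12$-smooth.

Take a smooth nonnegative $\ell$ that equals $x+y$ on $[1/2,3/2]^2$. For $|K|<t_0$, the point $(p(K),q(K))$ has zero residual. Thus $\mathcal L(K)=2+K/8$.

Arbitrarily close to $K$, choose a density point $t_1$ of the complement of $\mathcal S$ and a density point $t_2$ of $\mathcal S$. Then $v=(p(t_1),q(t_2))$ is regular and has arbitrarily small residual. Its Hessians are
$$A=\frac{x'(t_1)}{p'(t_1)}=\frac38+O(t_0),\qquad B=\frac{y'(t_2)}{q'(t_2)}=\frac14+O(t_0).$$
The system (AS) reads $X=-A(1+KY)$ and $Y=B(1+KX)$. Therefore
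$$z=B-A+O(t_0)=-\tfrac18+O(t_0),$$
with absolute implied constants. Taking $t_0$ small proves the first claim. The second follows from (5) and (6), since $|K+E|<t_0$ for small residuals. ∎

## 5 Conclusions

We extended the a-posteriori analysis of the piggyback method to all strongly convex $g$ and $f^*$. After balancing, an inexact lower-level solve gives an exact loss value at a known nearby operator, and a hypergradient there whose only error comes from the adjoint solve. The error at the original operator is then determined by the regularity of the loss itself.

Some restrictions remain. Strong convexity is used throughout, so unsmoothed total variation is not covered. Theorem 2 needs linearly independent primal columns and linearly independent dual columns. The perturbation $E$ has low rank but need not preserve a structure such as convolution. For structured operators, the bounds (3) and (7) still apply after orthogonal projection onto the parameter subspace. A backward analysis within such a subspace is a natural next question.
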